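# A Square-Root Law for Per-Output Data Selection in Vector-Valued Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear predictor with $d$ features and $m$ outputs is fitted by least squares to $n$ weighted examples selected from a dataset. Zhang proved that exact recovery takes $(m+1)d$ examples, and studied smaller budgets through the loss summed over the outputs. We ask what it costs to bring *every* output within a factor $1+\varepsilon$ of its own optimal loss. For all $d,m,\varepsilon$, we prove that the worst-case budget is
$$\Theta\Big(\min\big\{md,\ d+d/\varepsilon+\sqrt{md/\varepsilon}\big\}\Big).$$
We also find leading constants in the range $d\ll n\ll md$. The relative excess loss of the worst output is asymptotic to $d/n$ when $m\ll n$, and to $md/n^2$ when $m\gg n$. If the guarantee must hold for every linear combination of the outputs, the excess is asymptotic to $(\sqrt d+\sqrt m)^2/n$. The upper bounds rest on a rounding lemma for nonlinear constraints and on a rectangular sparsification theorem whose sampling rates are given by a fixed point.

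## 1 Introduction

One selected training set often serves many prediction tasks, and each task is then evaluated separately.

Hanneke, Moran, Shlimovich and Yehudayoff (2025) asked how well least squares can do when it is trained on $n$ weighted examples from a larger dataset. For predictors $W:\mathbb R^d\to\mathbb R^m$, Zhang (2026a) showed that the exact-recovery threshold is $(m+1)d$, while the worst-case loss ratio at $n=d$ is $d+1$ for every $m$. The budget for a fixed ratio $1+\varepsilon$ is also bounded independently of $m$. This independence comes from summing the losses, since a few badly fitted outputs barely affect the sum. The sum also depends on the units of the outputs, although rescaling an output merely rescales its fitted predictor. We therefore ask:

> *How many weighted examples are needed so that each of the $m$ outputs is within a factor $1+\varepsilon$ of its own optimal loss?*

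A union bound might suggest a cost logarithmic in $m$, and the exact threshold suggests a linear one. In fact about $d/\varepsilon$ outputs can be served at no cost in order, and beyond that point the budget grows like $\sqrt m$.

Let $E_{\rm sum}$, $E_{\rm out}$ and $E_{\rm all}$ denote the worst-case relative excess loss at budget $n$ for, respectively, the summed loss, the worst output, and the worst linear combination of outputs. We call such a combination a *read-out*. Section 2 gives the definitions.

**Contributions.**

**Optimal budget** (Theorem 4.3). For $2d\le n\le md/2$ we have $E_{\rm out}\asymp d/n+md/n^2$. This determines the budget up to absolute constants for all $d,m,\varepsilon$.

**Leading constants** (Theorem 5.1). Each of the two terms has constant exactly one where it dominates. For $m\ll n$, protecting every output is thus asymptotically as cheap as protecting their sum.

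**All read-outs** (Theorem 6.2). For $d\ll n\ll md$ we have $E_{\rm all}\sim(\sqrt d+\sqrt m)^2/n$. Gaussian labels are asymptotically the worst case when $d\asymp m$.

*Table 1. Relative excess loss for $d\ll n\ll md$. Spectral sparsification gives $O((d+m)/n)$ in every row.*

| guarantee | excess | result |
|---|---|---|
| every output, $m\ll n$ | $(1+o(1))\,d/n$ | Theorem 5.1 |
| every output, $m\asymp n$ | $\Theta(d/n)$ | Theorem 4.3 |
| every output, $m\gg n$ | $(1+o(1))\,md/n^2$ | Theorem 5.1 |
| every read-out | $(1+o(1))(\sqrt d+\sqrt m)^2/n$ | Theorem 6.2 |

**Techniques.** We round a fractional selection under one quadratic constraint per output. Each constraint includes a concave term that pays for the remaining variance. A second-order optimality condition then bounds the number of fractional coordinates by a multiple of the number of *tight* constraints. One further constraint on the sum over outputs keeps this number far below $m$. Balancing it against the sample size produces the square root. For the constant one, we also limit the total weight of examples that strongly affect the same output. For read-outs we use interlacing polynomials, with sampling rates chosen by Brouwer's theorem.

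### 1.1 Related and concurrent work

*Prior work.* Our closest predecessor is Zhang (2026a), from whom we take the exact threshold and the axial simplex instance. The order $d/n$ for the summed loss follows by applying Chen and Price (2019) to each output. Woodruff and Yasuda (2024) obtain coresets of size independent of $m$ for summed $\ell_p$ losses. Bounds on the sum give no comparable control of a single output.

The best previous bounds we know for individual outputs pass through the spectral norm. Theorem 6 of Boutsidis, Drineas and Magdon-Ismail (2013) produces selections of full feature rank. Applied to whitened residuals, it gives
$$E_{\rm out}\le E_{\rm all}\le\Big(\frac{1+\sqrt{m/n}}{1-\sqrt{d/n}}\Big)^2\qquad(n>d).\tag{1}$$
Sparsifying the joint span of features and labels (Batson, Spielman and Srivastava, 2012; Cohen, Nelson and Woodruff, 2016) gives $(4+o(1))(d+m)/n$ for $n\gg d+m$. The resulting budget is $O((d+m)/\varepsilon)$ for $\varepsilon\le1$. We improve its order for outputs. For read-outs we lower the leading term by a factor between two and four, to its optimal value.

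*Sources of the methods.* Independent importance sampling and Bernstein's inequality suggest the order in Theorem 4.3, with extra logarithmic factors. For $d=1$ our problem is one of approximate Carathéodory type, which Reis and Rothvoss (2022) relate to vector balancing. Counting tight constraints goes back to Beck and Fiala (1981) and Lovett and Meka (2015). Our concave term is a static counterpart of the sub-isotropic rounding of Bansal (2019). The smoothed eigenvalue and the halving scheme follow Allen-Zhu, Liao and Orecchia (2015), Reis and Rothvoss (2020), and Lau, Wang and Zhou (2025). Interlacing families are due to Marcus, Spielman and Srivastava (2015). Our fixed point is analogous to the one defining Lewis weights.

*Recent preprints.* Zhang (2026b), Liu and Wang (2026) and Volkov (2026) study the weighted profile for scalar or summed losses. Borodow (2026) studies unweighted selection. Second-variation and inertia arguments related to Lemma 3.2 appear in Friedland (2026) and Akbas and Sra (2026).

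**Organization.** Sections 2–6 state the results and outline the arguments. Appendices A–E contain the proofs.

## 2 Output profiles and proof architecture

A dataset is a finite sequence $D=((x_i,y_i))_{i=1}^N$ in $\mathbb R^d\times\mathbb R^m$. A selection of budget $n$ is a nonzero $c\in\mathbb R^N_{\ge0}$ with $|\operatorname{supp}c|\le n$. The learner returns the minimizer $W_c$ of $\sum_ic_i\|Wx_i-y_i\|^2$ that has least Frobenius norm. Let $W^\circ$ be the full-data fit, and let $\rho_i=W^\circ x_i-y_i$. For $u\in\mathbb R^m$ put
$$L_u(W)=\sum_i\langle u,Wx_i-y_i\rangle^2,\qquad \operatorname{ex}_u(c)=\frac{L_u(W_c)}{L_u(W^\circ)}-1,$$
where $0/0=1$ and $a/0=\infty$ for $a>0$. The matrix $W^\circ$ minimizes every $L_u$. Define
$$E_{\rm out}(d,m,n)=\sup_D\inf_c\max_{j\le m}\operatorname{ex}_{e_j}(c),\qquad E_{\rm all}(d,m,n)=\sup_D\inf_c\sup_{u\in\mathbb R^m}\operatorname{ex}_u(c),$$
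where $c$ ranges over selections of budget $n$. Define $E_{\rm sum}$ in the same way from the loss $\sum_jL_{e_j}$. Then $1+E_{\rm sum}$ is the profile $F_{\rm weighted}$ of Zhang (2026a), and
$$E_{\rm sum}\le E_{\rm out}\le E_{\rm all}.$$
That paper shows that $E_{\rm sum}=\infty$ for $n<d$, and that some selection of budget $(m+1)d$ always has $W_c=W^\circ$.

Matrix norms are operator norms unless marked otherwise. Implied constants are absolute. Asymptotic statements refer to arbitrary sequences of triples $(d,m,n)$, and $a\ll b$ means $a/b\to0$. Write
$$G_c=\sum_ic_ix_ix_i^\top,\qquad Q_c=\sum_ic_ix_i\rho_i^\top.$$

**Lemma 2.1 (Normal form).** *For upper bounds obtained from selections with $G_c\succ0$, we may assume that all $x_i\ne0$, that $\sum_ix_ix_i^\top=I_d$ and $\sum_ix_i\rho_i^\top=0$, and that all $\|x_i\|$ and $\|\rho_i\|$ are as small as we wish. Moreover:*

1. *for $E_{\rm out}$, we may assume $\sum_i\rho_{ij}^2\le1$ for all $j$, and it suffices to bound $\max_j\|G_c^{-1}Q_ce_j\|^2$;*
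2. *for $E_{\rm all}$, we may assume $\sum_i\rho_i\rho_i^\top\preceq I_m$, and it suffices to bound $\|G_c^{-1}Q_c\|^2$.*

**Proof routes.** *Outputs:* Lemma 3.2, Propositions 3.3, 4.1 and 4.2, then Theorems 4.3 and 5.1. *Read-outs:* Proposition 4.2 and Theorem 6.1, then Theorem 6.2. The two upper-bound arguments are independent.

## 3 Rounding under damped constraints

A coordinate of $p\in[0,1]^N$ is *fractional* if it lies in $(0,1)$. We write $\operatorname{Diag}M$ for the diagonal part of a matrix $M$.

**Definition 3.1 (Damping).** Let $\kappa>1$. A symmetric matrix $X$ is *$\kappa$-damped* if $X\preceq M-\kappa\operatorname{Diag}M$ for some $M\succeq0$. A $C^2$ function is *$\kappa$-damped on $I\subseteq[N]$* if the $I\times I$ block of its Hessian is $\kappa$-damped throughout $[0,1]^N$.

Affine functions are damped. The main example, for vectors $w_i$ in a Euclidean space, is
$$f(p)=\Big\|\sum_i(p_i-p_i^0)w_i\Big\|^2+\kappa\sum_ip_i(1-p_i)\|w_i\|^2.\tag{2}$$
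It is $\kappa$-damped on $[N]$, with $M$ equal to twice the Gram matrix of the $w_i$.

In the next two statements, $G(p)=A_0+\sum_ip_ia_ia_i^\top$, where $A_0\succeq0$ and $a_i\in\mathbb R^d$.

**Lemma 3.2 (Rounding lemma).** *Let $\kappa>1$ and $0<\gamma\le1/3$. Let $\mathcal F\subseteq[0,1]^N$ be defined by finitely many $C^2$ constraints $g_\alpha\le0$, of which at most $s$ are tight at any point of $\mathcal F$. Let $p^0\in\mathcal F$ have positive coordinates. Then there are $p\in\mathcal F$ and $U\subseteq[N]$ such that:*

1. $G(p)\succeq(1-3\gamma)G(p^0)$;
2. $\sum_{i\in U}(p_i+p_i^0)\le6\kappa d/\gamma^2$;
3. *if $I$ is a set of fractional coordinates of $p$, disjoint from $U$, on which all $g_\alpha$ are $\kappa$-damped, then $|I|\le\frac{\kappa}{\kappa-1}(s+1)$.*

The exceptional set $U$ has small mass but may have many elements. Iterating the lemma removes this defect.

**Proposition 3.3 (Simultaneous mean lemma).** *Let $0<\eta\le1/2$, $\Delta>0$ and $p^0\in[0,1]^N$. Suppose the vectors $w_{ij}$ satisfy $\sigma_j:=\sum_ip_i^0\|w_{ij}\|^2\le\Delta$ for all $j\le m$. Then some $p\in[0,1]^N$ satisfies*
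$$G(p)\succeq(1-\eta)G(p^0),\qquad \max_j\Big\|\sum_i(p_i-p_i^0)w_{ij}\Big\|^2\le(1+\eta)\Delta,$$
$$|\operatorname{supp}p|\le\sum_ip_i^0+\frac{12}{\eta\Delta}\sum_j\sigma_j+\frac{10^5d}{\eta^2}.$$

*Proof sketch.* Bound each function $f_j$ of the form (2), and bound their sum as well. At most $\sum_j\sigma_j/\Delta$ of the individual bounds can be tight. Apply Lemma 3.2 in a box where each coordinate may at most quadruple. This halves the number of fractional coordinates, and the losses in $G$ form a geometric series. See Appendix B. ∎

## 4 The worst-output profile $d/n+md/n^2$

**Upper bound: rounding the leverage scores.** We apply Proposition 3.3 with $p_i^0$ proportional to $\|x_i\|^2$.

**Proposition 4.1.** *Let $0<\eta\le1/2$, $n_0>0$ and $\Delta\ge d/n_0$. Then*
$$n\ge n_0+\frac{12md}{\eta n_0\Delta}+\frac{10^5d}{\eta^2}\quad\Longrightarrow\quad E_{\rm out}(d,m,n)\le\frac{1+\eta}{(1-\eta)^2}\,\Delta.$$

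**Lower bound: two axial instances.** The first is Zhang's simplex instance. In the second, each example has its own indicator output. Some feature axis receives at most $n/d$ selected examples, so one of them carries at least a $d/n$ share of the weight on that axis. Its output is then badly fitted.

**Proposition 4.2.** *For $n\ge d$,*
$$E_{\rm sum}\ge\frac dn-\frac1m,\qquad E_{\rm all}\ge\frac mn-\frac1d.$$
*For $d\le n\le m/2$,*
$$E_{\rm out}\ge\frac{md}{n^2}\Big(1-\frac{2n}m\Big)^2.$$

**Theorem 4.3 (Square-root law).** *For $2d\le n\le md/2$,*
$$E_{\rm out}(d,m,n)\asymp\frac dn+\frac{md}{n^2}.$$
*For all $d,m\ge1$ and $\varepsilon>0$,*
$$\min\{n:E_{\rm out}(d,m,n)\le\varepsilon\}\asymp\min\Big\{md,\ d+\frac d\varepsilon+\sqrt{\frac{md}\varepsilon}\Big\}.$$

All three statements are proved in Appendix C.

## 5 The leading constants

**Theorem 5.1 (Two regimes).** *Suppose $d\ll n\ll md$.*

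1. *If $m\ll n$, then $E_{\rm out}(d,m,n)\sim d/n$.*
2. *If $m\gg n$, then $E_{\rm out}(d,m,n)\sim md/n^2$.*

*Proof sketch.* Part 1 and both lower bounds follow from Section 4. For part 2, choose the rates so that one selected example moves any output by at most $\sqrt{md}/n$. We must show that no output moves appreciably more.

Separate large and small contributions. A fourth-moment constraint makes the total effect of the small ones negligible, with few tight constraints. For the large ones, join two examples in a graph when both contribute heavily to the same output, and constrain the total weight of the edges. This constraint is affine on independent sets, so Lemma 3.2 bounds the independence number of the fractional coordinates. The Motzkin–Straus inequality shows that their total mass is $o(n)$. Proposition 3.3 then rounds them at negligible cost. See Appendix D. ∎

## 6 Further results: all linear read-outs

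A bound on $\sup_u\operatorname{ex}_u$ compares the residual second-moment matrices of $W_c$ and $W^\circ$ in the positive semidefinite order. It therefore covers every positive semidefinite quadratic loss on the outputs at once.

**Theorem 6.1 (Rectangular sparsification).** *Let $a_i\in\mathbb R^d$ and $b_i\in\mathbb R^q$ be nonzero, with $\sum_ia_ia_i^\top=I_d$. Put $B=\sum_ib_ib_i^\top$. There are weights $c_i\ge0$ such that*
$$\Big\|\sum_i(c_i-1)a_ib_i^\top\Big\|\le1,\qquad|\operatorname{supp}c|\le\Big(\sqrt{d\|B\|}+\sqrt{\operatorname{tr}B}\Big)^2\,\Big\|\sum_ic_ia_ia_i^\top\Big\|.$$

*Proof sketch.* Take independent two-valued weights with mean one and variances $w_i$. The logarithmic gradient of the expected determinant acts as a resolvent. Choose $1/w_i$ proportional to the value of this resolvent on $a_i$. The resolvent itself depends on $w$, so this is a fixed-point condition. At a fixed point, two trace identities and a correlation inequality bound $\sum_i1/w_i$. ∎

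**Theorem 6.2 (Read-out profile).** *For all $m$ and all $n>256d$,*
$$E_{\rm all}(d,m,n)\le\frac{(\sqrt d+\sqrt m)^2}{n\,\big(1-4(d/n)^{1/4}\big)^2}.$$
*If $d\ll n\ll md$, then $E_{\rm all}(d,m,n)\sim(\sqrt d+\sqrt m)^2/n$.*

*Proof sketch.* Apply Theorem 6.1 with $b_i$ containing both the feature and the residual, which controls $G_c$ and $Q_c$ together. The lower bound uses Gaussian labels on an axial design. A fixed selection beats the stated value by a constant factor with probability $e^{-\Omega(md)}$, while all selections are covered by a net of size $e^{o(md)}$. See Appendix E. ∎

## 7 Discussion and open problems

The two terms of $E_{\rm out}$ have different causes. The term $d/n$ is the accumulated variance of many selected examples. The term $md/n^2$ is the effect of a single example on an output whose residual is concentrated there. The summed loss hides the second effect, because it touches only about $n$ of the $m$ outputs. Our results are existence statements for a selector that sees all labels, and we make no claim about running time.

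**Open problems.** (1) *The crossover.* Find the leading constant of $E_{\rm out}$ when $m/n$ has a finite positive limit. (2) *The ends of the range.* Find the order of $E_{\rm out}$ for $d\le n<2d$ and for $md/2<n<(m+1)d$. (3) *Proportional budgets.* Find the limit of $E_{\rm all}$ when $d$, $m$ and $n$ grow proportionally.

### 7.1 Conclusion

The three criteria share the exact threshold $(m+1)d$, but their approximate budgets differ. For fixed $d$ and $\varepsilon$, the budget is bounded in $m$ for the summed loss, grows like $\sqrt m$ for individual outputs, and grows linearly for read-outs.

### Proofs and verification

The appendices prove all numbered statements, without numerical computation. External results are identified where they are used.

## A Proof for Section 2

*Proof of Lemma 2.1.* If all features vanish, every selection has zero excess. Otherwise let $V$ be their span. When the selected features span $V$, all weighted minimizers give the same predictions on the dataset. For such selections we may therefore whiten the features within $V$.

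If $V\ne\mathbb R^d$, append auxiliary examples with zero residuals whose features form an orthonormal basis of $V^\perp$. They add a separate diagonal block to $G_c$ and nothing to $Q_c$, so they can be deleted from the final selection. The normal equations give $\sum_ix_i\rho_i^\top=0$ and $(W_c-W^\circ)^\top=-G_c^{-1}Q_c$. Hence
$$L_u(W_c)-L_u(W^\circ)=\|G_c^{-1}Q_cu\|^2.$$
If $L_u(W^\circ)=0$, then $Q_cu=0$ and $\operatorname{ex}_u(c)=0$.

For part 1, divide each nonzero residual column by its norm. For part 2, multiply the residuals by the pseudoinverse square root of $\sum_i\rho_i\rho_i^\top$. Then discard the examples with $x_i=0$, which affect neither $G_c$ nor $Q_c$.

Finally, replace each pair $(x_i,\rho_i)$ by $K$ copies of $K^{-1/2}(x_i,\rho_i)$, with $K$ large. Averaging the weights over the copies of each example preserves $G_c$ and $Q_c$ and does not increase the support. ∎

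## B Proofs for Section 3

The $\kappa$-damped matrices form a convex cone. Damping is preserved by passing to a principal submatrix and by congruence with a diagonal matrix. We also need the following fact.

(∗) *If a $\kappa$-damped $k\times k$ matrix is positive definite on a subspace, that subspace has dimension at most $k/\kappa$.*

It suffices to count the positive eigenvalues of $M-\kappa\operatorname{Diag}M$. Rows of $M$ with zero diagonal entry vanish. Delete them and rescale $M$ to have unit diagonal. Its trace is then at most $k$, so at most $k/\kappa$ of its eigenvalues exceed $\kappa$.

### B.1 The rounding lemma

*Proof of Lemma 3.2.* Since $p^0$ is positive, every $G(p)$ is supported on the range of $G(p^0)$. Restricting to this range can only lower $d$, so we assume $G(p^0)=I_d$. If the range is zero, omit the constraint $g_0$ below and take $U=\varnothing$.

*Step 1: a spectral constraint.* Put
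$$\phi(t)=(1-\gamma)t+\gamma t^2,\qquad S(p)=A_0+\sum_i\phi(p_i)a_ia_i^\top.$$
On the cube, $(1-\gamma)G(p)\preceq S(p)\preceq G(p)$. Define
$$\Lambda(S)=\max_{\ell<\lambda_{\min}(S)}\Big\{\ell-\frac{\gamma^2}d\operatorname{tr}(S-\ell I)^{-1}\Big\}\le\lambda_{\min}(S).$$
The expression in braces has negative second derivative in $\ell$ and tends to $-\infty$ at both ends. By the implicit function theorem, its maximizer and $\Lambda$ are smooth in $S$. At the maximizer, $R=(S-\ell I)^{-1}$ satisfies $\operatorname{tr}R^2=d/\gamma^2$, and so $\operatorname{tr}R\le d/\gamma$.

Set $g_0(p)=1-3\gamma-\Lambda(S(p))$. The choice $\ell=1-2\gamma$ shows that $g_0(p^0)\le0$. Any $p$ in the cube with $g_0(p)\le0$ satisfies conclusion 1.

*Step 2: the point $p$.* For $\delta>0$, let $p^\delta$ minimize
$$\Psi_\delta(p)=\sum_\alpha(g_\alpha(p))_+^3-\delta\|p\|^2$$
over the cube, where the sum includes $g_0$. Comparison with $p^0$ gives $\sum_\alpha(g_\alpha(p^\delta))_+^3\le\delta N$. Along some sequence $\delta\to0$, the points $p^\delta$ thus converge to a point $p\in\mathcal F$ with $g_0(p)\le0$.

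*Step 3: the set $U$.* If $g_0(p)<0$, take $U=\varnothing$ and go to Step 4. Otherwise let $\ell$ and $R$ correspond to $S(p)$, and put $r_i=a_i^\top Ra_i$. Then $\ell=1-3\gamma+(\gamma^2/d)\operatorname{tr}R\le1$. It follows that
$$\sum_ip_i^0r_i\le\operatorname{tr}R\le\frac d\gamma,\qquad(1-\gamma)\sum_ip_ir_i\le\operatorname{tr}(RS(p))=d+\ell\operatorname{tr}R\le\frac{(1+\gamma)d}\gamma.$$
Thus $\sum_i(p_i+p_i^0)r_i\le3d/\gamma$, and $U=\{i:r_i\ge\gamma/(2\kappa)\}$ satisfies conclusion 2.

The function $g_0$ is a minimum over $\ell$. Its Hessian at any point is therefore at most the Hessian obtained by freezing $\ell$ at its optimal value there. Differentiation gives
$$\nabla^2g_0\preceq\frac{2\gamma^2}d\Big(M-\gamma\operatorname{diag}(a_i^\top R^2a_i)\Big),\qquad M_{il}=\phi'(p_i)\phi'(p_l)\,(a_i^\top Ra_l)(a_i^\top R^2a_l).$$
The Schur product theorem gives $M\succeq0$. Since $(\phi')^2\le2$ on $[0,1]$, we have $\kappa M_{ii}\le2\kappa r_i\,a_i^\top R^2a_i$. For $i\notin U$, the strict inequality $2\kappa r_i<\gamma$ persists near $p$. Hence, at points of the cube near $p$, the Hessian of $g_0$ is $\kappa$-damped on the coordinates outside $U$.

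*Step 4: counting.* Let $I$ be as in conclusion 3, and take $\delta$ small in our sequence. The coordinates of $p^\delta$ in $I$ are fractional. Every constraint violated at $p^\delta$ is tight at $p$, so there are at most $s+1$ of them. By minimality, the matrix
$$\nabla^2\Psi_\delta=\sum_\alpha6(g_\alpha)_+\nabla g_\alpha\nabla g_\alpha^\top+\sum_\alpha3(g_\alpha)_+^2\nabla^2g_\alpha-2\delta\,\mathrm{Id},$$
evaluated at $p^\delta$, is positive semidefinite on $\mathbb R^I$. The first sum vanishes on a subspace of codimension at most $s+1$, so the second sum is positive definite there. The $I\times I$ block of the second sum is $\kappa$-damped. By (∗), $|I|-(s+1)\le|I|/\kappa$. ∎

### B.2 The simultaneous mean lemma

*Proof of Proposition 3.3.* Put $\kappa=1+\eta$, and let $f_j$ be the function (2) for the vectors $w_{ij}$. Impose the constraints
$$f_j\le\kappa\Delta\quad(j\le m),\qquad\sum_jf_j\le\kappa\sum_j\sigma_j,\qquad\sum_ip_i\le\sum_ip_i^0.\tag{3}$$
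They hold at $p^0$ and are $\kappa$-damped. Let $s_0=\sum_j\sigma_j/\Delta$. Since $f_j\ge0$ on the cube, at most $s_0+2$ constraints are tight at any feasible point. Put $k_0=12s_0/\eta+10^5d/\eta^2$.

Suppose a feasible $p$ has a set $J$ of $k>k_0$ fractional coordinates. Keep the other coordinates fixed. For $i\in J$ write
$$p_i'=q_i\min\{1,4p_i\},\qquad q_i\in[0,1].$$
The current point corresponds to a vector $q^0$ with all $q_i^0\ge1/4$. Add the constraint $\sum_{i\in J}p_i'/p_i\le k$, and apply Lemma 3.2 in the variables $q$, with $s=s_0+3$ and $\gamma=17\sqrt{d/k}<1/3$.

Every fractional coordinate of the resulting $p'$ is of one of three kinds.

- It has $p_i'=4p_i$. The added constraint allows at most $k/4$ of these.
- It lies in $U$. Since $q_i^0\ge1/4$, we have $|U|\le24\kappa d/\gamma^2\le k/8$.
- It is a fractional coordinate of $q$ outside $U$. There are at most $3(s_0+4)/(2\eta)\le k/8$ of these.

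Thus $p'$ satisfies (3), has at most $k/2$ fractional coordinates, and has $G(p')\succeq(1-51\sqrt{d/k})\,G(p)$.

Repeat until at most $k_0$ fractional coordinates remain. Read backwards, the values of $k$ used exceed $k_0$ and at least double at each step. The total relative loss in $G$ is therefore at most
$$\frac{51}{1-2^{-1/2}}\sqrt{d/k_0}\le\eta.$$
By (3), at most $\sum_ip_i^0$ coordinates equal one, and the error bounds hold. ∎

## C Proofs for Section 4

### C.1 Upper bound

*Proof of Proposition 4.1.* Use Lemma 2.1(1), with $p_i^0=n_0\|x_i\|^2/d\le1$. Set
$$c_i=p_i/p_i^0,\qquad A_0=0,\qquad a_i=x_i/\sqrt{p_i^0},\qquad w_{ij}=\rho_{ij}x_i/p_i^0.$$
Then $G(p)=G_c$, $G(p^0)=I$ and $\sum_i(p_i-p_i^0)w_{ij}=Q_ce_j$. Also $\sum_ip_i^0=n_0$ and $\sigma_j\le d/n_0$. Proposition 3.3 gives a selection of budget $n$ with $G_c\succeq(1-\eta)I$ and $\|Q_ce_j\|^2\le(1+\eta)\Delta$ for all $j$. ∎

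### C.2 Axial instances

An *axial dataset* has $P$ examples on each axis $l\le d$. Example $(l,t)$ has feature $e_l$ and label $T\mathbf 1-\rho_{lt}$, where $\sum_t\rho_{lt}=0$. Its residual is $\rho_{lt}$.

If a selection misses an axis, the learner sets that column to zero, and the loss of every output increases by at least $PT^2$. We take $T$ so large that these selections satisfy all the lower bounds below. Any other selection uses $k_l\ge1$ examples on axis $l$, with $\sum_lk_l\le n$. If $\alpha_{lt}$ are its weights normalized within each axis, then
$$L_u(W_c)-L_u(W^\circ)=P\sum_l\langle u,\delta_l\rangle^2,\qquad\delta_l=\sum_t\alpha_{lt}\rho_{lt}.\tag{4}$$

Let $v_1,\dots,v_{m+1}$ be the projections of the standard basis of $\mathbb R^{m+1}$ onto $\mathbf 1^\perp\cong\mathbb R^m$. Then $\sum_tv_t=0$ and $\sum_tv_tv_t^\top=I_m$. A probability vector $\alpha$ with $k$ nonzero entries satisfies
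$$\Big\|\sum_t\alpha_tv_t\Big\|^2=\|\alpha\|^2-\frac1{m+1}\ge\frac1k-\frac1{m+1}.\tag{5}$$

*Proof of Proposition 4.2.* First take $P=m+1$ and $\rho_{lt}=v_t$, so that $L_u(W^\circ)=d\|u\|^2$. By (4), (5) and $\sum_l1/k_l\ge d^2/n$, the relative excess of the summed loss is at least
$$\frac{m+1}{md}\Big(\frac{d^2}n-\frac d{m+1}\Big)\ge\frac dn-\frac1m.$$
Some axis has $k_l\le n/d$. A unit vector $u$ parallel to its $\delta_l$ has
$$\operatorname{ex}_u\ge\frac{m+1}d\Big(\frac dn-\frac1{m+1}\Big)\ge\frac mn-\frac1d.$$

For the last claim take $P=\lfloor m/d\rfloor\ge2$, and index $Pd$ of the outputs by the pairs $(l,t)$. Output $(l,t)$ has residual $1-1/P$ at example $(l,t)$, residual $-1/P$ at the other examples on axis $l$, and residual zero elsewhere. Its optimal loss is less than one. The remaining outputs have zero residuals.

Some $\alpha_{lt}$ is at least $d/n$. Since $m\ge Pd\ge m-n\ge n$, the corresponding output has excess at least
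$$P\Big(\frac dn-\frac1P\Big)^2=\frac{(Pd-n)^2}{Pn^2}\ge\frac{d(m-2n)^2}{mn^2}.\qquad∎$$

### C.3 Assembly

*Proof of Theorem 4.3.* For $n\ge1.2\cdot10^6d$, apply Proposition 4.1 with $\eta=1/2$, $n_0=n/3$ and $\Delta=3d/n+216md/n^2$. For $2d\le n<1.2\cdot10^6d$, inequality (1) gives $E_{\rm out}=O(1+m/n)$, and $d/n$ is bounded below. Hence $E_{\rm out}=O(d/n+md/n^2)$ for every $n\ge2d$.

Now let $d\le n\le md/2$. Proposition 4.2 gives $E_{\rm out}\ge d/(2n)$. If $n\le m/4$, it also gives $E_{\rm out}\ge md/(4n^2)$. If $n>m/4$, then $md/n^2\le4d/n$. In both cases,
$$E_{\rm out}\ge\frac1{10}\Big(\frac dn+\frac{md}{n^2}\Big).\tag{6}$$

The upper bound on the budget follows from the first paragraph and from exact recovery at $(m+1)d\le2md$. Conversely, $E_{\rm out}\le\varepsilon$ forces $n\ge d$. Then either $n>md/2$, or (6) gives both $n\ge d/(10\varepsilon)$ and $n\ge\sqrt{md/(10\varepsilon)}$. ∎

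## D Proof of Theorem 5.1

Both lower bounds follow from Proposition 4.2. For the upper bound in part 1, fix $\eta$ and take $n_0=(1-\eta)n$ and $\Delta=d/n_0$ in Proposition 4.1. Its hypothesis becomes $12m/\eta+10^5d/\eta^2\le\eta n$, which eventually holds. Then let $\eta\to0$.

For part 2, fix $0<\eta\le1/10$ and put $\zeta=\eta^7$. Suppose that
$$d\le\eta^5n_0,\qquad2n_0/m\le\zeta^3.\tag{7}$$
We construct a selection with at most $(1+O(\eta))n_0$ examples, on which every output has excess at most $(1+O(\eta))md/n_0^2$. This suffices: take $n_0=n/(1+C\eta)$ for a suitable absolute constant $C$, note that (7) eventually holds, and let $\eta\to0$.

*Step 1: normalization.* Use Lemma 2.1(1), and set
$$p_i^0=\frac{n_0}2\Big(\frac{\|x_i\|^2}d+\frac{\|\rho_i\|^2}m\Big)\le1,\qquad w_{ij}=\frac{n_0}{\sqrt{md}}\cdot\frac{\rho_{ij}x_i}{p_i^0}.$$
As before, let $c_i=p_i/p_i^0$ and $G(p)=G_c$. Then
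$$Q_ce_j=\frac{\sqrt{md}}{n_0}\sum_i(p_i-p_i^0)w_{ij}.\tag{8}$$
We also have
$$\sum_ip_i^0\le n_0,\qquad\sum_j\|w_{ij}\|^2\le1,\qquad\sum_ip_i^0\|w_{ij}\|^2\le\frac{2n_0}m\le\zeta^3.\tag{9}$$
The second bound is the arithmetic–geometric mean inequality. The third uses $p_i^0\ge n_0\|x_i\|^2/(2d)$.

*Step 2: large contributions.* Let $H_j=\{i:\|w_{ij}\|^2>\zeta\}$. Define
$$h_j(p)=\sum_{i\in H_j}p_i,\qquad\Gamma(p)=\sum_j\ \sum_{i,l\in H_j,\ i\ne l}p_ip_l,$$
where the inner sum is over ordered pairs. By (9), $h_j(p^0)\le\zeta^2$ and $\sum_jh_j(p^0)\le n_0/\zeta$. Hence $\Gamma(p^0)\le\zeta n_0$.

Join two distinct examples if they lie in a common $H_j$. On any independent set of this graph, the corresponding block of the Hessian of $\Gamma$ is zero.

*Step 3: small contributions.* Let $f_j$ be the function (2), with $\kappa=10$, for the vectors $w_{ij}$ with $i\notin H_j$. Put
$$F=\sum_j(f_j^2+50\zeta f_j).$$
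By (9), $f_j(p^0)\le10\zeta^3$ and $\sum_jf_j(p^0)\le10n_0$. Hence $F(p^0)\le600\zeta n_0$.

Each $f_j$ is $10$-damped, and so also $2$-damped. We claim that $F$ is $2$-damped too. Fix $j$, let $K$ be the Gram matrix of the vectors defining $f_j$, and put $t=f_j+25\zeta$. Since $K_{ii}\le\zeta$,
$$(\partial_if_j)^2\le\big(2\sqrt{f_jK_{ii}}+10K_{ii}\big)^2\le8tK_{ii}.$$
The $j$th summand of $F$ equals $t^2$ up to a constant. Its Hessian is
$$M-40t\operatorname{Diag}K,\qquad M=2\nabla f_j\nabla f_j^\top+4tK\succeq0.$$
As $M_{ii}\le20tK_{ii}$, the claim follows.

*Step 4: the first rounding.* The point $p^0$ satisfies the constraints
$$f_j\le\eta^2,\quad h_j\le1+\eta\quad(j\le m),\qquad F\le600\zeta n_0,\qquad\Gamma\le\zeta n_0,\qquad\sum_ip_i\le n_0.$$
At any feasible point, the bound on $F$ allows at most $600\eta^3n_0$ indices with $f_j=\eta^2$. An index with $h_j=1+\eta$ contributes at least $h_j^2-h_j\ge\eta$ to $\Gamma$, so there are at most $\eta^6n_0$ such indices. Since $\eta^3n_0\ge1$ by (7), at most $s=O(\eta^3n_0)$ constraints are tight.

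Apply Lemma 3.2 with $\kappa=2$ and $\gamma=\eta$. We obtain a feasible $p$ with $G(p)\succeq(1-3\eta)I$, and a set $U$ with $\sum_{i\in U}p_i\le12\eta^3n_0$. For every $j$,
$$\Big\|\sum_i(p_i-p_i^0)w_{ij}\Big\|\le\sqrt{f_j(p)}+h_j(p)+h_j(p^0)\le1+3\eta.\tag{10}$$

Let $V$ be the set of fractional coordinates outside $U$, and let $\mu=\sum_{i\in V}p_i$. All our constraints are $2$-damped on independent sets. Thus the graph induced on $V$ has independence number at most $k=2(s+1)$. The theorem of Motzkin and Straus (1965) states that such a graph, with adjacency matrix $A$, satisfies $z^\top(I+A)z\ge(\sum_iz_i)^2/k$ for all $z\ge0$. Therefore
$$\mu^2\le k\Big(\sum_{i\in V}p_i^2+\Gamma(p)\Big)\le k(\mu+\zeta n_0),$$
which implies $\mu\le k+\zeta n_0$. Including $U$, the fractional coordinates of $p$ have total mass $\mu'=O(\eta^3n_0)$.

*Step 5: the second rounding.* Let $J=\{i:0<p_i<\eta^2\}$. At most $n_0+\mu'/\eta^2$ coordinates outside $J$ are nonzero, and we keep them fixed. For every $j$,
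$$\sum_{i\in J}p_i\|w_{ij}\|^2\le h_j(p)+f_j(p)\le2.$$
Apply Proposition 3.3 on $J$, in the variables $p_i/\eta^2$, with vectors $\eta^2w_{ij}$ and $\Delta=2\eta^2$. The fixed coordinates supply $A_0$, and (9) gives $\sum_j\sigma_j\le\eta^2\mu'$. The new support inside $J$ has size at most
$$\mu'/\eta^2+6\mu'/\eta+10^5d/\eta^2=O(\eta n_0).$$
Each error in (10) grows by at most $2\eta$, and the final Gram matrix is at least $(1-4\eta)I$. By (8), every output has excess at most
$$\Big(\frac{1+5\eta}{1-4\eta}\Big)^2\frac{md}{n_0^2}.\qquad∎$$

## E Proofs for Section 6

### E.1 Rectangular sparsification

Call a real polynomial *stable* if it is identically zero or has no zero with all variables in the open upper half-plane. We use four standard facts. See Wagner (2011) for the first three, and Marcus, Spielman and Srivastava (2015, Section 4) for the last.

- (S1) If $S_0$ is real symmetric and $S_k\succeq0$ for $k\ge1$, then $\det(S_0+\sum_kt_kS_k)$ is stable.
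- (S2) Stability is preserved by fixing a variable at a real value, and by the operator $1-w\,\partial_\mu\partial_\nu$ for $w\ge0$.
- (S3) If $1+\alpha\mu+\beta\nu+\chi\mu\nu$ is stable, then $\chi\le\alpha\beta$.
- (S4) Suppose all convex combinations of two monic polynomials of equal degree are real-rooted. Then one of the two has largest root at most that of any given combination.

*Proof of Theorem 6.1.* Put $u_i=(a_i,0)$ and $v_i=(0,b_i)$ in $\mathbb R^{d+q}$. For independent centered variables $\xi_i$ with variances $w_i$, define
$$X=\sum_i\xi_ia_ib_i^\top,\qquad Z_w(S)=\mathbb E\det\Big(S+\sum_i\xi_i(u_iv_i^\top+v_iu_i^\top)\Big).$$
For invertible symmetric $S$ and $g=[u\ v]^\top S^{-1}[u\ v]$, we have
$$\det\big(S+\xi(uv^\top+vu^\top)\big)=\det S\cdot(1+2\xi g_{12}-\xi^2\det g).$$
Moreover, $\det S\det g$ is the coefficient of $\mu\nu$ in $\det(S+\mu uu^\top+\nu vv^\top)$. Taking expectations one index at a time, and extending to singular $S$ by continuity, gives
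$$Z_w(S)=\prod_i(1-w_i\partial_{\mu_i}\partial_{\nu_i})\det\Big(S+\sum_i(\mu_iu_iu_i^\top+\nu_iv_iv_i^\top)\Big)\Big|_{\mu=\nu=0}.\tag{11}$$
Thus $Z_w$ depends only on the variances. By (S1) and (S2), the polynomial $Z_w(S_0+\sum_kt_kS_k)$ is stable whenever the matrices are as in (S1).

*Step 1: choosing an outcome.* For $w>0$, let $\xi_i$ be the centered variable with values $-1$ and $w_i$. Its variance is $w_i$. Fix the values of $\xi_1,\dots,\xi_{k-1}$, and give $\xi_k$ any law on its two values. The expected determinant at $S=tI$ then has the form $Z_{w'}(tI+S_0)$, so it is real-rooted. Applying (S4) for $k=1,\dots,N$, we find an outcome for which $\|X\|$ is at most the largest root of $z(t)=Z_w(tI)$.

*Step 2: trace identities.* The Schur complement formula gives
$$Z_w(sI_d\oplus tI_q)=s^dt^q\,\mathbb E\det\Big(I-\frac{XX^\top}{st}\Big)=s^dt^q\prod_{r=1}^d\Big(1-\frac{\lambda_r}{st}\Big)\tag{12}$$
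for some numbers $\lambda_r$. They are real and nonnegative because $z$ is real-rooted. Their sum is $\mathbb E\|X\|_F^2>0$. Replacing $w$ by $\tau w$ multiplies each of them by $\tau$.

Call $w>0$ *admissible* if all $\lambda_r<1$. In that case Step 1 gives an outcome with $\|X\|<1$. For admissible $w$, let $R_a$ and $R_b$ be the diagonal blocks of the gradient of $\log Z_w$ at $I$. Put $h(w)=\sum_r\lambda_r/(1-\lambda_r)$. Differentiating (12) in $s$, $t$ and the scale $\tau$ gives
$$\operatorname{tr}R_a=d+h,\qquad\operatorname{tr}R_b=q+h,\qquad-\sum_iw_i\partial_{w_i}\log Z_w(I)=h.\tag{13}$$

*Step 3: two inequalities.* We first show that $R_a\succeq I$ and $R_b\succeq I$. For a unit vector $v$ in either block, write
$$Z_w(tI+\mu vv^\top)=z(t)+\mu z_v(t).$$
Here $z_v$ is the expected determinant of the compression to $v^\perp$. Both $z$ and $z_v$ are monic with vanishing second coefficient, because the random matrices involved have trace zero. Stability implies $\operatorname{Im}(z_v/z)\le0$ on the upper half-plane. Hence
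$$\frac{z_v(t)}{z(t)}=\int\frac{d\pi(x)}{t-x}$$
for a probability measure $\pi$ of mean zero on the roots of $z$. These roots lie in $(-1,1)$, so Jensen's inequality gives $z_v(1)/z(1)\ge1$, as required.

Next, the determinant in (11) is affine in each $\mu_i$ and each $\nu_i$. It follows that $-\partial_{w_i}Z_w(I)$ is the coefficient of $\mu\nu$ in $Z_w(I+\mu u_iu_i^\top+\nu v_iv_i^\top)$. By (S3) and (13),
$$h\le\sum_iw_i\,(a_i^\top R_aa_i)(b_i^\top R_bb_i).\tag{14}$$

*Step 4: the fixed point.* Let $h_0=\sqrt{d\operatorname{tr}B/\|B\|}$, and consider the compact convex set
$$\mathcal K=\{Y\succeq I_d:\operatorname{tr}Y=d+h_0\}.$$
For $Y\in\mathcal K$ put $w_i=\tau/(a_i^\top Ya_i)$. As $\tau$ runs through its admissible interval, $h(w)$ increases strictly from $0$ to $\infty$. So a unique $\tau=\tau(Y)$ gives $h(w)=h_0$, and it depends continuously on $Y$. By (13) and Step 3, the continuous map $Y\mapsto R_a$ sends $\mathcal K$ into itself. Brouwer's theorem gives a fixed point $Y=R_a$.

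At this point, (14) and (13) give
$$h_0\le\tau\operatorname{tr}(BR_b)\le\tau\big(\operatorname{tr}B+\|B\|h_0\big),$$
because $R_b-I$ is positive semidefinite with trace $h_0$. Therefore
$$\frac{\operatorname{tr}Y}\tau\le(d+h_0)\Big(\frac{\operatorname{tr}B}{h_0}+\|B\|\Big)=\Big(\sqrt{d\|B\|}+\sqrt{\operatorname{tr}B}\Big)^2.$$
Take $c_i=1+\xi_i$ for the outcome from Step 1. Every nonzero $c_i$ exceeds $w_i$, so
$$|\operatorname{supp}c|\le\sum_i\frac{c_i}{w_i}=\frac1\tau\operatorname{tr}\Big(Y\sum_ic_ia_ia_i^\top\Big)\le\frac{\operatorname{tr}Y}\tau\Big\|\sum_ic_ia_ia_i^\top\Big\|.\qquad∎$$

### E.2 Upper bound in Theorem 6.2

Use Lemma 2.1(2), and put
$$\gamma=(d/n)^{1/4}<\frac14,\qquad t=\frac{\sqrt d+\sqrt m}{(1-3\gamma)\sqrt n}.$$
Apply Theorem 6.1 with $a_i=x_i$ and $b_i=(x_i/\gamma,\rho_i/t)$. Since $\sum_ix_i\rho_i^\top=0$, we have $B\preceq\gamma^{-2}I_d\oplus t^{-2}I_m$. Hence
$$\sqrt{d\|B\|}+\sqrt{\operatorname{tr}B}\le\frac{2\sqrt d}\gamma+\frac{\sqrt d+\sqrt m}t=(1-\gamma)\sqrt n.$$
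The resulting weights satisfy $\|G_c-I\|\le\gamma$ and $\|Q_c\|\le t$. Their support has size at most $(1+\gamma)(1-\gamma)^2n\le n$. Finally, $\|G_c^{-1}Q_c\|\le t/(1-\gamma)$ and $(1-\gamma)(1-3\gamma)\ge1-4\gamma$. ∎

### E.3 Lower bound in Theorem 6.2

Suppose $d\ll n\ll md$, so that $m\to\infty$. By passing to subsequences, we may assume that $d/m$ has a limit in $[0,\infty]$. If the limit is $0$ or $\infty$, Proposition 4.2 suffices. Assume that it is finite and positive, and fix a small $\eta>0$.

*The dataset.* Let $\Omega_1,\dots,\Omega_d$ be independent $m\times m$ standard Gaussian matrices. Take the axial dataset of Appendix C.2 with $P=m+1$ and $\rho_{lt}=\Omega_lv_t$, where the $v_t$ are the simplex vectors in (5). A $k\times k'$ standard Gaussian matrix has norm above $\sqrt k+\sqrt{k'}+x$ with probability at most $e^{-x^2/2}$. So, with probability tending to one,
$$\sum_{l,t}\rho_{lt}\rho_{lt}^\top=\sum_l\Omega_l\Omega_l^\top\preceq(1+\eta)md\,I,\qquad\max_l\|\Omega_l\|\le3\sqrt m.\tag{15}$$

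For a selection meeting every axis, let $\theta_l$ be the vector $\sqrt{n/d}\sum_t\alpha_{lt}v_t$, shortened to length $3/2$ if it is longer. Write $\Omega[\theta]$ for the matrix with columns $\Omega_l\theta_l$. Shortening columns cannot increase the operator norm. Thus (4) and (15) give
$$\sup_u\operatorname{ex}_u(c)\ge\frac{\|\Omega[\theta]\|^2}{(1+\eta)n}.\tag{16}$$

*The set of selections.* Let $\Theta\subseteq\mathbb R^{md}$ be the set of all $\theta$ obtained in this way. It does not depend on the $\Omega_l$. The numbers $s_l=k_ld/n$ have mean at most one. By (5),
$$\|\theta_l\|\ge\min\{3/2,\ s_l^{-1/2}\}-\sqrt{n/(md)}\ge\frac{3-s_l}2-o(1).$$
Eventually, then, every $\theta\in\Theta$ satisfies $\frac1d\sum_l\|\theta_l\|\ge1-\eta$.

The set $\Theta$ lies in the ball of radius $2\sqrt d$, and in a union of $\binom{(m+1)d}n$ subspaces of dimension at most $n$. For each fixed $\delta>0$, it therefore contains a $\delta\sqrt d$-net of size at most
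$$\binom{(m+1)d}n(1+4/\delta)^n=e^{o(md)}.$$

*Concentration.* Let $\psi(X)$ be the mean of the $r=\lceil\beta d\rceil$ largest singular values of an $m\times d$ matrix $X$. This is a norm, with $\psi(X)\le\|X\|$ and $\psi(X)\le\|X\|_F/\sqrt r$. Let $\Xi$ be an $m\times d$ standard Gaussian matrix. By the Marchenko–Pastur law, we can fix $\beta>0$ so that eventually
$$\mathbb E\psi(\Xi)\ge(1-\eta)(\sqrt d+\sqrt m).$$

For fixed $\theta\in\Theta$, the matrix $\Omega[\theta]$ has the law of $\Xi\operatorname{diag}(\|\theta_l\|)$. The expectation of $\psi$ is a convex symmetric function of the lengths $\|\theta_l\|$. Replacing all lengths by their mean shows that
$$\mathbb E\psi(\Omega[\theta])\ge(1-\eta)^2(\sqrt d+\sqrt m).$$
The map $\Xi\mapsto\psi(\Xi\operatorname{diag}(\|\theta_l\|))$ has Lipschitz constant at most $3/(2\sqrt r)$ in the Frobenius norm. By Gaussian concentration, it falls more than $\eta\sqrt m$ below its mean with probability at most $\exp(-2\eta^2\beta md/9)$.

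Take $\delta=\eta\sqrt\beta/3$ and apply a union bound over the net. By (15), moving from a point of $\Theta$ to a nearest net point changes $\psi(\Omega[\theta])$ by at most $3\delta\sqrt{md/r}\le\eta\sqrt m$. Hence, with probability tending to one,
$$\|\Omega[\theta]\|\ge(1-4\eta)(\sqrt d+\sqrt m)\qquad\text{for all }\theta\in\Theta.$$
Substituting in (16) and letting $\eta\to0$ completes the proof. ∎
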